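# Sparse Off-Policy Temporal Difference Learning: A Square-Root Law in Primal-Dual Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity is the standard way to learn a value function from fewer samples than features. This paper settles three questions about its use in off-policy temporal difference (TD) learning: (i) how many transitions are needed when the value function uses $k$ of $d$ features and the dynamics are unrestricted, (ii) whether a linear-time incremental method can attain this number, and (iii) what is lost by not being able to sample two successors of a state. For well-conditioned problems and fixed accuracy, the answer to (i) is $\Theta(\sqrt{kd\log(ed/k)})$. The logarithmic dependence on $d$ familiar from regression is therefore impossible, but far fewer than $d$ samples suffice. We find the minimax rate up to universal constants in all parameters, including the smallest singular value and the monotonicity of the TD matrix. A mirror-descent gradient TD method, using $O(d)$ time per step and $O(d)$ memory, attains the off-policy rate whenever it calls for at most $d$ samples, whatever the condition number. With two successors per state, $O(k\log(ed/k))$ samples suffice, so for fixed $k$ the cost of single sampling is exponential.

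## 1 Introduction

The proximal reinforcement learning program of Mahadevan et al. [1] rests on two tools. Mirror maps let TD learning exploit sparsity, and dual variables keep it stable off-policy. A central goal of that program is off-policy feature selection at linear cost per step.

Whether this saves samples has remained unclear. The saddle-point rates in [1, 4] involve the noise of the dual update. For features with unit-variance coordinates this noise has size $\sqrt d$, so those rates require at least $d$ samples. Logarithmic guarantees are known on-policy [5], or when the dynamics are themselves sparse [7]. We treat the basic case in which only the value function is sparse.

### 1.1 Illustrating the Results

Let $\ell=\log(ed/k)$. For fixed accuracy, discount and conditioning, the picture is as follows.

| Setting | Number of samples |
|---|---|
| Sparse, on-policy | $O(k\ell)$ |
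| Sparse, off-policy, two successors per state | $O(k\ell)$ |
| **Sparse, off-policy, one successor per state** | $\Theta(\sqrt{kd\ell})$ |
| Dense, off-policy | $\Theta(d)$ |

The third row is the geometric mean of the complexities of the primal and dual spaces. Its lower bound holds for linear Gaussian systems on which the mean dynamics of ordinary TD converge. Variants hold with known rewards and with complete episodes.

### 1.2 Elements of the Approach

Off-policy, a feature with zero weight may still be needed to *identify* the weights of other features. The lower bound hides this identifying information in a dense random subspace, where only pairs of samples reveal it. There are about $N^2$ pairs among $N$ samples, and each is worth about $1/d$ of a regression sample.

The algorithm never learns its dual variable. When $N\ll d$, that variable is mostly noise. We show that the noise reaches the primal variable only through quantities that a sparse mirror map suppresses. The analysis tracks the energy of the *noise-free part* of the dual variable, in place of a duality gap.

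Sections 2 and 3 fix the setting, Section 4 gives the algorithms, and Section 5 states the results and discusses earlier work. All proofs are in the appendix.

## 2 Background

A target policy defines a Markov reward process with discount $\gamma$ and horizon $H=1/(1-\gamma)$. Its value function is approximated by $V_\theta(s)=\phi(s)^\top\theta$, with $\theta\in\mathbb R^d$. For a transition $(s,r,s')$, write
$$\phi=\phi(s),\qquad \phi'=\phi(s'),\qquad x=\phi-\gamma\phi',\qquad \delta(\theta)=r-x^\top\theta .$$
The TD solution $\theta^*$ satisfies $A\theta^*=b$, where
$$A=\mathbb E[\phi x^\top],\qquad b=\mathbb E[r\phi],\qquad \Sigma=\mathbb E[\phi\phi^\top].$$
If the value function is *realizable*, meaning that it equals some $V_\theta$, then that $\theta$ solves this equation.

The gradient of $\|A\theta-b\|^2$ is a product of two expectations, which causes the biased sampling problem. Gradient TD (GTD) [2] handles it by storing an estimate $w$ of $\mathbb E[\delta\phi]$ and moving $\theta$ along $(\phi^\top w)x$. Mirror descent applies such updates to a vector $z$ and recovers the weights from $z$ through a link function.

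Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive universal constants.

## 3 Problem Formulation

**Assumption 1 (Sampling).** The learner sees $N$ independent triples $(\phi,r,\phi')$. The state has an arbitrary distribution $\xi$, the transition follows the target policy, and $\gamma\in[1/2,1)$.

**Assumption 2 (Tails).** For every unit vector $v$, each of $Z=r,\ v^\top\phi,\ v^\top\phi'$ satisfies $\mathbb E\exp(Z^2/25)\le2$.

**Assumption 3 (Conditioning).** $\|Av\|\ge\mu\|v\|$ for all $v$.

**Assumption 4 (Sparsity).** $\theta^*$ has at most $k$ nonzero entries, and $\|\theta^*\|\le1$.

The constant 25 only fixes a scale. It gives $\|\Sigma\|\le25$ and $\mu\le\|A\|\le50$.

Let $\mathcal P_0$ be the class of problems satisfying these assumptions. For $0<\eta\le\mu$, let $\mathcal P_\eta$ be the subclass in which also $v^\top Av\ge\eta\|v\|^2$ for all $v$. On-policy problems have this property with $\eta=(1-\gamma)\lambda_{\min}(\Sigma)$.

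**Definition 1 (Effective sample size).**
$$N_{\rm eff}=\eta^2N+\frac{\mu^4N^2}{\mu^2N+d}.$$

## 4 Algorithm Design

### 4.1 Batch Estimators

Split the data into two halves of size $m=\lfloor N/2\rfloor$. Let $\hat A_j,\hat b_j$ be the empirical versions of $A,b$ on half $j$. Let $\Theta$ be the set of $k$-sparse vectors in the unit ball, and let $\|y\|_{(2k)}$ be the Euclidean norm of the $\min(2k,d)$ largest entries of $y$ in magnitude. Define
$$\hat\theta_{\rm G}\in\arg\min_{\theta\in\Theta}\langle\hat A_1\theta-\hat b_1,\ \hat A_2\theta-\hat b_2\rangle,\qquad \hat\theta_{\rm T}\in\arg\min_{\theta\in\Theta}\|\hat A_1\theta-\hat b_1\|_{(2k)}.$$
These estimators search over supports. They serve only to determine the minimax rate.

### 4.2 Sparse Mirror GTD

Define $f$ by $f(0)=f'(0)=0$ and $f''(z)=\min\{1,e^{|z|-\ell}\}$. The link function is
$$f'(z)=\operatorname{sign}(z)\cdot\begin{cases}e^{|z|-\ell}-e^{-\ell},&|z|\le\ell,\\ 1-e^{-\ell}+|z|-\ell,&|z|>\ell,\end{cases}$$
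applied coordinatewise. It updates small weights multiplicatively and large weights additively.

Given a bound $L\ge\|A\|$ (the choice $L=50$ is always valid), put
$$n(\varepsilon)=\frac{\sqrt{kd\ell}}{\mu^2\varepsilon}+\frac{L^2k\ell}{\mu^4\varepsilon^2}.$$

**Algorithm 1: Sparse Mirror GTD.** Given $\varepsilon\in(0,1)$, set $\vartheta=0$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. For $j=0,\dots,J-1$:

1. Set $R=2^{-j}$, $B=150(J-j)^2$ and $n=\lceil C_0B^5n(R)\rceil$, where $C_0$ is a large universal constant. Set $z_0=w_0=0$ and
$$\tau=\frac{R}{\sqrt k\,\ell},\qquad\lambda=\frac\ell n,\qquad\alpha=\frac{32B\sqrt k}{\mu^2R}\,\lambda .$$
2. For $t=0,\dots,n-1$, take a new transition and update
$$\begin{aligned}\theta_t&=\vartheta+\tau f'(z_t),\\ z_{t+1}&=z_t+\alpha(\phi_t^\top w_t)x_t-\lambda\operatorname{sign}(z_t),\\ w_{t+1}&=w_t+\tfrac1n\,\delta_t(\theta_t)\phi_t .\end{aligned}$$
3. Replace $\vartheta$ by the average of $\theta_0,\dots,\theta_{n-1}$, keeping only its $k$ largest entries in magnitude.

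Return $\vartheta$.

The method stores four vectors and uses each transition once. Its dual variable is not decayed, projected or sparsified within an epoch.

## 5 Theoretical Analysis

### 5.1 Minimax Rate

**Theorem 1.** *There are universal constants $d_0,\mu_0$ such that, for $d\ge d_0$, $1\le k\le d$, $0\le\eta\le\mu\le\mu_0$ and $N\ge1$,*
$$c\min\Big\{1,\frac{k\ell}{N_{\rm eff}}\Big\}\le\inf_{\hat\theta}\sup_{\mathcal P_\eta}\mathbb E\|\hat\theta-\theta^*\|^2\le C\min\Big\{1,\frac{k\ell}{N_{\rm eff}}\Big\}.$$
*Moreover, every estimator has squared error at least the left side with probability at least $1/4$ on some linear Gaussian system in $\mathcal P_\eta$ with these properties:*

- *The value function is realizable, and the Bellman operator maps linear functions to linear functions.*
- *$I\preceq\Sigma\preceq2I$, and $A$ has condition number at most 15.*
- *The mean dynamics of TD and of fitted value iteration converge.*

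By the bounds on $\Sigma$, the same rate holds for $\|V_{\hat\theta}-V_{\theta^*}\|^2_{L^2(\xi)}$. For $\varepsilon$ below a universal constant, the sample complexity is
$$N\asymp\min\left\{\frac{k\ell}{\eta^2\varepsilon^2},\ \ \frac{k\ell}{\mu^2\varepsilon^2}+\frac{\sqrt{kd\ell}}{\mu^2\varepsilon}\right\}.$$

### 5.2 Convergence Rate of Sparse Mirror GTD

**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 uses at most $Cn(\varepsilon)$ transitions. With probability at least $0.9$, it returns $\vartheta$ with $\|\vartheta-\theta^*\|\le\varepsilon$.*

Write $N_0=\sqrt{kd\ell}/(\mu^2\varepsilon)$, so that $n(\varepsilon)=N_0(1+L^2N_0/d)$. Theorem 1 shows that order $N_0$ samples are necessary on $\mathcal P_0$. Algorithm 1 is therefore optimal up to a universal constant whenever $N_0\le d$, for every condition number. When $L/\mu$ is bounded, it is optimal at all sample sizes.

### 5.3 The Cost of Biased Sampling

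**Proposition 1.** *For $\eta=0$, the lower bound on the error in Theorem 1 remains valid for realizable problems in each of the following cases.*

*(a) The reward is a known deterministic function of the state, and $k\ge2$.*

*(b) The learner sees $N$ complete episodes of a known behavior policy with importance ratios at most 2, and $2^{\lfloor H/2\rfloor}\ge\max\{4N,5/\mu\}$. Here Assumptions 2–4 refer to the pooled law of the transitions that use the target action.*

*(c) $k=1$ and the relevant feature is known. In this case $\ell$ is replaced by 1.*

Part (c) shows that feature selection is not the main obstacle. Even a single known feature can require order $\sqrt d$ samples.

**Proposition 2.** *Suppose that Assumptions 1–4 hold, the value function is realizable, and each sampled state comes with two conditionally independent transitions. Then some estimator has mean squared error at most $Ck\ell/(\mu^4N)$.*

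**Remark.** In the systems of Theorem 1, the law of $(x,r)$ does not depend on $\theta^*$. When $N\le d$, the sampled feature vectors are almost surely linearly independent. The empirical mean-square projected Bellman error then equals $\frac1N\sum_t(r_t-x_t^\top\theta)^2$. Minimizing it with any fixed regularizer thus gives no information about $\theta^*$, even at sample sizes where Algorithm 1 succeeds.

### 5.4 Related Work

**Sparse value functions.** Lasso-TD has on-policy guarantees logarithmic in $d$ [5]. Dantzig-LSTD controls $\|A\hat\theta-b\|_\infty$ off-policy [6], but converting this to value error can lose a factor $\sqrt d$. RO-TD [3] introduced the saddle-point approach to off-policy sparsity. The logarithmic offline bounds in [7, 8] concern sparse linear MDPs, which restrict the dynamics. Theorem 1 shows that some assumption beyond ours is necessary for such bounds. We know of no earlier $o(d)$ guarantee under Assumptions 1–4.

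**Offline lower bounds.** Invertibility of $A$ is the condition under which least-squares TD succeeds [9]. Exponential lower bounds such as [10] fall outside the well-conditioned case. Foster et al. [11] prove a bound polynomial in the number of states by hiding a random subset of states. Our hidden subspace plays a similar role. The device in Proposition 1(b), lengthening the horizon to make episodes uninformative, follows Jia et al. [12].

**Instrumental variables.** TD is an instrumental variable method [13]. The closest precedents for our rate concern a fixed number of coefficients and many weak instruments. There, the square root of the number of instruments is known to be the threshold for consistency [15, 16], which is the analogue of Proposition 1(c). A similar threshold appears in estimating explained variance [17]. What is new here is the joint sharp dependence on $k,d,\mu,\eta$, its realization in Markov reward processes, and its attainment by an incremental method.

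**Algorithmic ingredients.** Products of independent residuals appear in split-sample estimation [14] and in the kernel Bellman loss [18]. Restarted mirror descent is standard in sparse regression [19, 20]. Our link is related to the hyperbolic entropy of [21].

## 6 Summary

With a sparse value function and unrestricted dynamics, $N$ off-policy transitions are worth $\mu^4N^2/(\mu^2N+d)$ regression samples. A mirror map in the primal space and a dense Euclidean dual variable attain this limit in linear time throughout the regime $N\le d$.

Algorithm 1 needs to know $k$ and $\mu$, and its constants are not optimized. For $N>d$, its sample bound can exceed the minimax one by a factor $(L/\mu)^2$. We have not determined the rate under the additional assumption of a bounded density ratio between state distributions.

## Appendix: Technical Proofs

### A.1 Concentration

We use the usual sub-Gaussian and subexponential norms, which satisfy $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$ [22]. Let $\bar Y$ be the average of $n$ martingale differences with conditional $\psi_1$ norm at most $\sigma$. Bernstein's inequality states that
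$$\Pr\big(|\bar Y|>C\sigma(\sqrt{t/n}+t/n)\big)\le2e^{-t}.\tag{1}$$
If $n\ge\ell$, taking $t=\ell+u$ and integrating over $u\ge0$ gives
$$\mathbb E\big(|\bar Y|-2C\sigma\sqrt{\ell/n}\big)_+^2\le C'e^{-\ell}\sigma^2/n.\tag{2}$$

### A.2 Proof of the Lower Bound in Theorem 1

Put $p=\lfloor d/17\rfloor$, $q=d-p$ and $\nu=24\mu$. Fix $\Gamma\in\mathbb R^{q\times p}$ and $\theta\in\mathbb R^p$ with $\|\theta\|\le1$. Take independent standard Gaussians $x_1,z_1\in\mathbb R^p$, $z_2,z_3\in\mathbb R^q$ and $r\in\mathbb R$. Define
$$y=x_1+r\theta,\qquad\phi_1=\eta y+z_1,\qquad\phi_2=\Gamma y+z_2,\qquad x_2=-\Gamma z_1+\nu z_2+z_3 .$$
Set $\phi=(\phi_1,\phi_2)$, $x=(x_1,x_2)$ and $\phi'=(\phi-x)/\gamma$. Direct calculation gives
$$A=\begin{pmatrix}\eta I&-\Gamma^\top\\ \Gamma&\nu I\end{pmatrix},\qquad b=A\theta^*,\qquad\theta^*=(\theta,0).$$
The pair $(x,r)$ does not involve $\theta$, as claimed in the Remark.

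Define a Markov reward process on $\mathbb R^d$ with $\phi(s)=s$. Its transition kernel is the Gaussian conditional law of $(r,\phi')$ given $\phi=s$, and $\xi$ is the law of $\phi$. Call $\Gamma$ *good* if its singular values lie in $[\nu/2,3\nu/2]$.

**Lemma 1.** *If $\Gamma$ is good and $\mu_0$ is small enough, this process belongs to $\mathcal P_\eta$ and has the properties listed in Theorem 1. Also, $\sigma_{\min}(A)\ge4\mu$.*

*Proof.* By the singular value decomposition of $\Gamma$, the matrix $A_0=A/\nu$ is orthogonally similar to a direct sum of ones and blocks
$$\begin{pmatrix}a&-\sigma\\ \sigma&1\end{pmatrix},\qquad a\in[0,1],\quad\sigma\in[1/2,3/2].$$
Each block has norm at most $1+\sigma$ and determinant at least $\sigma^2$. The singular values of $A$ therefore lie in $[\nu/6,5\nu/2]$. Its symmetric part is $\operatorname{diag}(\eta I,\nu I)\succeq\eta I$.

The covariance of $(\phi,x,r)$ is $I+O(\nu)$ in operator norm, and $I\preceq\Sigma\preceq(1+O(\nu^2))I$. Every variable in Assumption 2 is thus a centered Gaussian of variance at most 9, which suffices.

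Gaussian conditioning gives
$$\mathbb E[r\mid s]=b^\top\Sigma^{-1}s,\qquad\mathbb E[\gamma s'\mid s]=Fs,\qquad F=I-A^\top\Sigma^{-1}.$$
Hence the Bellman operator preserves linear functions.

The blocks above have positive trace and determinant, so their eigenvalues have positive real parts. This gives convergence of the mean TD dynamics. Since the blocks form a compact family, there is $P$ with $cI\preceq P\preceq CI$ and $A_0P+PA_0^\top=I$. As $F=I-\nu A_0^\top+O(\nu^3)$,
$$F^\top PF=P-\nu I+O(\nu^2)\prec P .$$
So $F$ has spectral radius below one. Fitted value iteration has iteration matrix $F^\top$, and therefore converges. Finally, the value function is
$$\sum_{t\ge0}b^\top\Sigma^{-1}F^ts=b^\top A^{-\top}s=s^\top\theta^*.\qquad\blacksquare$$

Now draw $\Gamma$ once, with independent $\mathcal N(0,\nu^2/q)$ entries. Let $Q_\theta$ be the resulting law of the $N$ samples, averaged over $\Gamma$.

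**Lemma 2.** $\operatorname{KL}(Q_\theta\,\|\,Q_0)\le C\|\theta\|^2N_{\rm eff}$.

*Proof.* First reveal $(x_1,r,\phi_1)$ for all samples. These are independent of $\Gamma$ and contribute $\frac12\eta^2N\|\theta\|^2$ to the divergence.

The remaining observations are equivalent to
$$\phi_2=\Gamma y+z_2,\qquad x_2-\nu\phi_2=-\Gamma\big(\phi_1+(\nu-\eta)y\big)+z_3 .$$
Stack them as rows of a $2N\times q$ matrix
$$Y=D_\theta\Gamma^\top+Z,\qquad D_\theta=D_0+\tilde r\theta^\top,$$
where $Z$ is standard Gaussian. Each sample contributes rows $x_1^\top$ and $-(\phi_1+(\nu-\eta)x_1)^\top$ to $D_0$, and entries $r$ and $-(\nu-\eta)r$ to $\tilde r$. Both $D_0$ and $\tilde r$ are functions of the revealed data. We bound the conditional divergence of $Y$ in two ways.

Revealing $\Gamma$ can only increase it. This gives the bound $\frac12\nu^2\|\theta\|^2\|\tilde r\|^2$, whose expectation is at most $\nu^2N\|\theta\|^2$.

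Without revealing $\Gamma$, the $q$ columns of $Y$ are independent centered Gaussians with covariance
$$\Lambda_\theta=I+\frac{\nu^2}qD_\theta D_\theta^\top\succeq I.$$
Put $\Delta=\Lambda_\theta-\Lambda_0$. The two directed divergences for one column sum to
$$\tfrac12\operatorname{tr}(\Lambda_0^{-1}\Delta\Lambda_\theta^{-1}\Delta)\le\tfrac12\|\Delta\|_F^2 .$$
Moreover,
$$\|\Delta\|_F\le\frac{\nu^2}q\big(2\|\tilde r\|\,\|D_0\theta\|+\|\theta\|^2\|\tilde r\|^2\big).$$
Under $Q_\theta$, the entries of $\tilde r$ and $D_0\theta$ are centered Gaussians with variances at most $1$ and $C\|\theta\|^2$, respectively. Cauchy–Schwarz gives $\mathbb E\|\Delta\|_F^2\le C\nu^4N^2\|\theta\|^2/q^2$. The $q$ columns thus contribute at most $C\nu^4N^2\|\theta\|^2/d$.

Apply the chain rule and the inequality $\min\{a,a^2/d\}\le2a^2/(a+d)$ with $a=\mu^2N$. $\blacksquare$

*Conclusion.* Let $k'=\min\{k,\lfloor p/4\rfloor\}$. By [23, Lemma 4.10], there are $M$ vectors in $\{0,1\}^p$ of weight $k'$, at mutual Hamming distance at least $k'/2$, with $\log M\ge0.2\,k'\log(p/k')$. For $d\ge d_0$, this is at least $\max\{ck\ell,4\log2\}$.

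Rescale these vectors to have norm $h$, where
$$h^2=\min\{1,\ \log M/(4CN_{\rm eff})\}$$
and $C$ is the constant of Lemma 2. Their mutual distances are at least $h/\sqrt2$. If $\theta$ is uniform among them, Lemma 2 bounds its mutual information with the data by $\frac14\log M$. By Fano's inequality, every estimator, randomized or not, has error at least $h/3$ with probability at least $1/2$.

The singular values of $\Gamma/\nu$ lie within $\sqrt{p/q}+u$ of one with probability at least $1-2e^{-qu^2/2}$ [24, Theorem II.13]. Since $p\le q/16$, taking $u=1/4$ shows that $\Gamma$ is good with probability at least $7/8$ for $d\ge d_0$. Hence, for some good $\Gamma$ and some $\theta$, the error is at least $h/3$ with probability at least $3/8$. $\blacksquare$

### A.3 Proof of the Upper Bound in Theorem 1

The case $N=1$ is trivial, so let $N\ge2$. We use the following consequence of (1), obtained by a union bound over $1/4$-nets.

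> Let $E$ be a centered empirical cross-moment matrix of $m$ independent pairs of vectors whose unit linear functionals have bounded $\psi_2$ norm. Fix two families of at most $e^{Ct}$ subspaces, each of dimension at most $Ct$, where $t\ge1$. With probability at least $1-2e^{-t}$,
> $$|u^\top Ev|\le C'(\sqrt{t/m}+t/m)\|u\|\|v\|\tag{3}$$
> for all $u$ and $v$ in subspaces of the respective families.

Put $\tilde x=(x,\delta(\theta^*))$, and let $E_j$ be the centered empirical mean of $\phi\tilde x^\top$ on half $j$. For $\theta=\theta^*+e$,
$$\hat A_j\theta-\hat b_j=Ae+E_j(e,-1).$$
Call $v\in\mathbb R^{d+1}$ *sparse* if at most $2k$ of its first $d$ entries are nonzero.

**Lemma 3.** *Let $k\ell\le t\le m$. With probability at least $1-Ce^{-t}$, for all sparse $u,v$, all $2k$-sparse $e$, and $j=1,2$,*
$$|\langle e,E_jv\rangle|\le C\sqrt{t/m}\,\|e\|\|v\|,\qquad|\langle Ae,E_jv\rangle|\le C\sqrt{t/m}\,\|Ae\|\|v\|,$$
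$$|\langle E_1u,E_2v\rangle|\le C\frac{\sqrt{t(d+t)}}m\|u\|\|v\|.$$

*Proof.* The first two bounds are (3), applied to coordinate subspaces and to their images under $A$.

For the third, condition on the second half and apply (3) to the images of coordinate subspaces under $E_2$. This gives
$$|\langle E_1u,E_2v\rangle|\le C\sqrt{t/m}\,\|u\|\|E_2v\|.$$
It remains to show $\|E_2v\|\le C\sqrt{(d+t)/m}\,\|v\|$.

If $m\ge d$, apply (3) with the subspace $\mathbb R^d$ and with $d+t$ in place of $t$. If $m<d$, Cauchy–Schwarz gives
$$\|E_2v\|\le\Big\|\tfrac1m\textstyle\sum\phi\phi^\top\Big\|^{1/2}\Big(\tfrac1m\textstyle\sum(\tilde x^\top v)^2\Big)^{1/2}+C\|v\|.$$
By (3), the squares of the two factors are at most $C(d+t)/m$ and $C\|v\|^2$. $\blacksquare$

Work on this event. For $e=\hat\theta_{\rm G}-\theta^*$, put $v=(e,-1)$, $v_0=(0,-1)$ and $\bar e=(e,0)$. Note that $\|v\|\le\sqrt5$. Comparing the objective at $\hat\theta_{\rm G}$ and at $\theta^*$ gives
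$$\|Ae\|^2+\langle Ae,(E_1+E_2)v\rangle+\langle E_1\bar e,E_2v\rangle+\langle E_1v_0,E_2\bar e\rangle\le0 .$$
Lemma 3 and $\|e\|\le\|Ae\|/\mu$ imply
$$\|e\|^2\le C\Big(\frac t{\mu^2m}+\frac{t(d+t)}{\mu^4m^2}\Big).$$
If $t\le\mu^2m$, this yields
$$\|e\|^2\le Ct\,\frac{\mu^2N+d}{\mu^4N^2}.$$
For $t>\min\{1,\mu^2\}m$, the same bound follows from $\|e\|\le2$.

For $e=\hat\theta_{\rm T}-\theta^*$ and $\eta>0$, with the same notation, optimality gives
$$\eta\|e\|\le\|Ae\|_{(2k)}\le\|E_1v\|_{(2k)}+\|E_1v_0\|_{(2k)}\le C\sqrt{t/m}.$$
So $\|e\|^2\le Ct/(\eta^2N)$, which is again trivial for $t>m$.

Use the estimator corresponding to the larger term of $N_{\rm eff}$. Then $\Pr(\|e\|^2>Ct/N_{\rm eff})\le Ce^{-t}$ for all $t\ge k\ell$. Integrating, and using $\|e\|\le2$, completes the proof. $\blacksquare$

### A.4 Proof of Theorem 2

We use three properties of $f$:
$$f''\le\min\{1,\ |f'|+e^{-\ell}\},\qquad f''(z+h)\le e^{|h|}f''(z),\qquad f^*(u)\le\ell|u|+u^2/2 .\tag{4}$$
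The first two follow from the definition. The bound on the Legendre transform $f^*$ follows by integrating $(f')^{-1}(u)\le\ell+u$ for $u\ge0$.

**Lemma 4.** *Suppose an epoch starts from a $k$-sparse $\vartheta$ with $\|\vartheta-\theta^*\|\le R\le1$. With probability at least $1-9/B$, it ends within distance $R/2$ of $\theta^*$.*

*Proof.* Put
$$K=k\ell^2,\qquad u_t=f'(z_t),\qquad u^*=(\theta^*-\vartheta)/\tau,\qquad e_t=\theta_t-\theta^*=\tau(u_t-u^*).$$
The vector $u^*$ is $2k$-sparse, so $\|u^*\|^2\le K$ and $\|u^*\|_1\le\sqrt2\,k\ell$.

*Step 1: the energy.* Split the dual variable as
$$w_t=\bar w_t+\zeta_t,\qquad\bar w_t=-\frac1n\sum_{i<t}Ae_i .$$
Then $\zeta_t$ is a martingale. Define
$$D_t=\sum_{j=1}^d\big(f(z_{t,j})-u_j^*z_{t,j}+f^*(u_j^*)\big),\qquad\mathcal E_t=D_t+\frac{\alpha n}{2\tau}\|\bar w_t\|^2 .$$
Since $f''\le1$, we have $D_t\ge\frac12\|u_t-u^*\|^2$. By (4), $\mathcal E_0\le2K$. Also $\alpha n/(2\tau)=16BK/(\mu R)^2$. Consequently, $\mathcal E_t\le BK$ implies
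$$\|\bar w_t\|\le\mu R/4,\qquad\|u_t-u^*\|\le\sqrt{2BK},\qquad\|e_t\|\le\sqrt{2B}\,R .\tag{5}$$

*Step 2: the dual noise.* Let $C_1$ be a large universal constant and put $\rho=C_1L\sqrt{B\ell/n}$. Let $S_\rho$ denote coordinatewise soft thresholding at level $\rho$. Let $T$ be the first time $t\le n$ at which one of the following fails, with $T=n$ if none does:
$$\text{(i) }\ \mathcal E_t\le BK,\qquad\text{(ii) }\ \|\zeta_t\|^2\le\frac{C_1B^2d}n,\qquad\text{(iii) }\ \|S_\rho(A^\top\zeta_t)\|^2\le\frac{C_1B^2L^2k}n .$$

For $t<T$, (5) shows that $\delta_t(\theta_t)$ has conditional $\psi_2$ norm at most $C\sqrt B$. Hence $\mathbb E\|\zeta_T\|^2\le CBd/n$.

Each coordinate of $A^\top\zeta_T$ is an average of $n$ martingale differences with conditional $\psi_1$ norm at most $CL\sqrt B$. By (2) and $de^{-\ell}\le k$,
$$\mathbb E\|S_\rho(A^\top\zeta_T)\|^2\le CBL^2k/n .$$
By Markov's inequality, (ii) and (iii) each fail at time $T$ with probability at most $1/B$.

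*Step 3: the step sizes.* For $t<T$, we have $\|w_t\|^2\le\mu^2R^2/8+2C_1B^2d/n$. Fix a small universal constant $c_1$. Recall that
$$n\ge C_0B^5\Big(\frac{\sqrt{kd\ell}}{\mu^2R}+\frac{L^2k\ell}{\mu^4R^2}\Big),\qquad\frac\alpha\lambda=\frac{32B\sqrt k}{\mu^2R},\qquad\mu\le\min\{L,50\}.$$
For $C_0$ large, substitution gives
$$\lambda\le c_1,\qquad\alpha^2\|w_t\|^2\le c_1\lambda,\qquad\alpha\rho\le\frac\lambda2,\qquad\alpha L\sqrt{\frac{2C_1B^3}n}\le\lambda,\qquad\alpha\tau L^2B\le1 .\tag{6}$$
Only the second inequality involves $d$. It is the source of the term $\sqrt{kd\ell}$.

*Step 4: the drift.* Fix $t<T$, drop the time index, and let $h=z_{t+1}-z_t$. By Taylor's theorem and (4),
$$D_{t+1}-D_t\le\langle u-u^*,h\rangle+\frac12\sum_jf''(z_j)h_j^2e^{|h_j|}.$$
By (6), each $h_j$ has conditional $\psi_1$ norm at most $C\sqrt{c_1\lambda}$. For small $c_1$, this implies $\frac12\mathbb E_t[h_j^2e^{|h_j|}]\le\lambda/4$. By (4), the second-order term therefore has conditional mean at most $\frac\lambda4(\|u\|_1+k)$.

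Since $\operatorname{sign}(z)=\operatorname{sign}(u)$, the first-order term has conditional mean at most
$$\alpha\langle A(u-u^*),\bar w\rangle+\alpha\langle u-u^*,A^\top\zeta\rangle-\lambda\big(\|u\|_1-\|u^*\|_1\big).$$
Using (iii), (5) and (6), the middle term is at most
$$\alpha\rho\|u-u^*\|_1+\alpha\|u-u^*\|\,\|S_\rho(A^\top\zeta)\|\le\frac\lambda2\big(\|u\|_1+\|u^*\|_1\big)+\frac Kn .$$
The dual part of the energy changes by exactly
$$-\alpha\langle A(u-u^*),\bar w\rangle+\frac{\alpha\tau}{2n}\|A(u-u^*)\|^2,$$
and its second term is at most $K/n$, by (5) and (6).

On adding these bounds, the terms containing $\bar w$ cancel and $\|u\|_1$ has a negative coefficient. Thus
$$\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\le\frac32\lambda\|u^*\|_1+\frac{\lambda k}4+\frac{2K}n\le\frac{5K}n .$$
It follows that $\mathbb E\,\mathcal E_T\le7K$, so (i) fails at time $T$ with probability at most $7/B$.

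*Step 5: the output.* With probability at least $1-9/B$, all three conditions hold at time $T$, and so $T=n$. The average iterate $\bar\theta$ satisfies $A(\bar\theta-\theta^*)=-\bar w_n$. By (5) and Assumption 3, $\|\bar\theta-\theta^*\|\le R/4$. The output is a nearest $k$-sparse vector to $\bar\theta$, so its error is at most twice this. $\blacksquare$

The first epoch starts within distance 1 of $\theta^*$. Apply Lemma 4 to each epoch in turn. The total failure probability is at most $\frac9{150}\sum_{i\ge1}i^{-2}<0.1$.

For $i=J-j$, we have $n(2^{-j})\le2^{1-i}n(\varepsilon)$. The total number of transitions is therefore at most
$$C\sum_{i\ge1}i^{10}2^{-i}\,n(\varepsilon)\le C'n(\varepsilon).\qquad\blacksquare$$

### A.5 Proof of Proposition 1

**(a)** Apply the construction of A.2 with $d-1$ features and sparsity $k-1$. Add a state coordinate $a$, which is an independent standard Gaussian under $\xi$. The state $(a,\phi)$ pays reward $a/2$ and moves to $(r/\gamma,\phi')$. Its value is $(a+\phi^\top\theta^*)/2$. The new TD matrix and its inverse are
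$$\begin{pmatrix}1&0\\-b&A\end{pmatrix},\qquad\begin{pmatrix}1&0\\ \theta^*&A^{-1}\end{pmatrix}.$$
The inverse has norm at most $\sqrt2+1/(4\mu)\le1/\mu$, and all variances in Assumption 2 remain at most 9. The new samples can be simulated from the old ones, so the lower bound transfers.

**(b)** Let $G=\lfloor H/2\rfloor$, so that $\gamma^{-G}\le2$. There are two actions, *go* and *stop*. The target policy always goes, and the behavior policy chooses uniformly. Stopping ends the episode with no reward.

The states are pairs $(j,y)$ with $0\le j\le G$, and have features $\gamma^{-j}y$. Episodes start at $(0,\phi)$, with $\phi$ as in A.2. Going has the following effects.

- From $(0,\phi)$, it pays $r$ and leads to $(1,\phi-x)$.
- From $(j,y)$ with $1\le j<G$, it pays nothing and leads to $(j+1,y)$.
- From $(G,y)$, it pays $\gamma^{-G}y^\top\theta^*$ and ends the episode.

The value function is $V_{\theta^*}$, and all variances in Assumption 2 are at most 9. The intermediate transitions have zero feature difference. Hence the pooled TD matrix is
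$$\frac{A+2^{-G}\gamma^{-2G}\,\mathbb E[(\phi-x)(\phi-x)^\top]}{2-2^{-G}}.$$
Its smallest singular value is at least $(4\mu-9\cdot2^{-G})/2\ge\mu$.

The probability that any episode collects the final reward is at most $N2^{-G-1}\le1/8$. Outside this event, the episodes can be simulated from $N$ transitions of A.2. The error probability $3/8$ obtained there thus becomes at least $1/4$.

**(c)** Compare $\theta=0$ with $\theta=(h,0,\dots,0)$, where $h^2=\min\{1,1/(8CN_{\rm eff})\}$. By Lemma 2 and Pinsker's inequality, the two laws are within total variation $1/4$. Every estimator therefore has error at least $h/2$ with average probability at least $3/8$. Removing the matrices $\Gamma$ that are not good leaves at least $1/4$. $\blacksquare$

### A.6 Proof of Proposition 2

Let $x^\dagger$ be the feature difference of the second transition, and let $\bar x=\mathbb E[x\mid s]$. Realizability and conditional independence give
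$$\mathbb E[x^\dagger\delta(\theta^*)]=0,\qquad A^\dagger:=\mathbb E[x^\dagger x^\top]=\mathbb E[\bar x\bar x^\top].$$
By Cauchy–Schwarz, $\|Av\|^2\le\|\Sigma\|\,\mathbb E(\bar x^\top v)^2$. Hence $A^\dagger\succeq(\mu^2/25)I$.

The analysis of $\hat\theta_{\rm T}$ in A.3 uses only sparsity, the tail bounds, the moment equation and monotonicity. It therefore applies with $x^\dagger$ in place of $\phi$ and with $\eta=\mu^2/25$. $\blacksquare$
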